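\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{On Optimal Noise Shifts in the Fixed-Point CARE Iteration for Stochastic Continuous-time Algebraic Riccati Equations}
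\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FP-CARE iteration of Huang, Kuo, Li and Lin solves a stochastic continuous-time algebraic Riccati equation (SCARE) by freezing its noise terms and solving a deterministic Riccati equation (CARE) at each step. The SCARE does not determine this CARE. A multiple $\theta_iI$ can be subtracted from the $i$th noise matrix and compensated in the drift, which changes the iteration but not the equation. We ask which choice is best. Under mean-square stabilizability and detectability, every real shift $\theta$ gives monotone convergence from zero, with a convergence factor $\gamma(\theta)<1$. Our main result is that $1/(1-\gamma(\theta))$ is a convex function with a unique minimizer. If there is one noise source, or more generally if the closed-loop noise matrices satisfy a rank condition, then no smooth stationary freezing that preserves the order of Hermitian matrices has a smaller factor. If the optimal closed loop is irreducible, a self-tuning iteration with two extra Lyapunov equations per step reaches the optimal factor without prior knowledge of the solution. In a $2\times2$ family, the unshifted factor tends to $1$ and the optimal factor tends to $0$.
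\end{abstract}

\section{Introduction}
Consider the It\^o system with real coefficients, state $x\in\RR^n$ and input $u\in\RR^m$,
\[
dx=(Ax+Bu)\,dt+\sum_{i=1}^r(A_0^ix+B_0^iu)\,dw_i,
\]
and the cost
\[
\mathbb E\int_0^\infty\begin{bmatrix}x\\u\end{bmatrix}^{\top}W\begin{bmatrix}x\\u\end{bmatrix}dt,
\qquad W=\begin{bmatrix}Q&L\\L^{\top}&R\end{bmatrix}\ge0,\quad R>0.
\]
State-dependent Riccati control requires solving such a problem at every sampled state \cite{HKLL1}. Let $\cH^n$ be the real space of $n\times n$ Hermitian matrices. A matrix or operator is \emph{stable} if its eigenvalues have negative real parts. We assume mean-square stabilizability and detectability, in the form used in \cite{HKLL2}:
\begin{description}
\item[(c1)] For some $F\in\RR^{m\times n}$ the operator
\[
\cM_F(Z)=(A+BF)^{\top}Z+Z(A+BF)+\sum_{i=1}^r(A_0^i+B_0^iF)^{\top}Z(A_0^i+B_0^iF)
\]
is stable.
\item[(c2)] With $\widetilde F=-R^{-1}L^{\top}$ and $C^{\top}C=Q-LR^{-1}L^{\top}$, the operator $Z\mapsto\cM_{\widetilde F}(Z)+(KC)^{\top}Z+ZKC$ is stable for some real $K$.
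\end{description}
Put $E=[I,\,0]$, $D=[A,\,B]$, $D_i=[A_0^i,\,B_0^i]$ and
\begin{equation}\label{eq:P}
\cP(X)=W+E^{\top}XD+D^{\top}XE+\sum_{i=1}^rD_i^{\top}XD_i .
\end{equation}
Write $\cS(P)=P_{11}-P_{12}P_{22}^{-1}P_{21}$ for the Schur complement of the trailing $m\times m$ block of $P$. The stochastic continuous-time algebraic Riccati equation (SCARE) is
\begin{equation}\label{eq:scare}
\cR(X)\equiv\cS(\cP(X))=0.
\end{equation}
It has a unique real positive semidefinite (PSD) solution $X_*$, and $\cM\equiv\cM_{F_*}$ is stable for the associated optimal gain $F_*$; see \cite{DMS} and \cite[Theorem 1.1]{HKLL2}.

Available solvers include Newton's method \cite{DH}, the modified Newton method \cite{Guo} and a fixed-point iteration based on a M\"obius transformation \cite{GL}. Huang, Kuo, Li and Lin \cite{HKLL1,HKLL2} evaluate the sum in \eqref{eq:P} at the current iterate $X_k$ and solve the remaining CARE for $X_{k+1}$ by a doubling algorithm. We call this the FP-CARE method. It needs no stabilizing initial guess, because it increases monotonically from $X_0=0$. Its convergence is only linear, however, and every step costs one CARE.

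The division of \eqref{eq:P} into drift and noise is not unique. For $\theta\in\RR^r$, with Euclidean norm $|\theta|$, define
\begin{align*}
D_\theta&=[A_\theta,\,B_\theta]=D+\sum_{i=1}^r\theta_iD_i-\tfrac12|\theta|^2E,\\
\Pi_\theta(X)&=\sum_{i=1}^r(D_i-\theta_iE)^{\top}X(D_i-\theta_iE).
\end{align*}
Expanding the products gives
\begin{equation}\label{eq:gauge}
\cP(X)=W+E^{\top}XD_\theta+D_\theta^{\top}XE+\Pi_\theta(X).
\end{equation}
Thus one SCARE has an $r$-parameter family of FP-CARE iterations, and nothing in the equation singles out $\theta=0$. This raises the question of the present paper: \emph{which CARE should be frozen?}

By the \emph{convergence factor} of an iteration we mean the spectral radius of its linearization at $X_*$. Let $\gamma(\theta)$ be the factor obtained by freezing $\Pi_\theta$. We prove the following.
\begin{description}
\item[(i)] \emph{Convergence.} For every shift the iterates increase from $0$ to $X_*$. Their R-linear rate is at most $\gamma(\theta)<1$, with equality if $X_*>0$ (Theorem~\ref{thm:mono}).
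\item[(ii)] \emph{Convexity.} The function $1/(1-\gamma(\theta))$ is convex and has a unique minimizer $\theta_*$ (Theorem~\ref{thm:main}). No symmetry or commutativity of the coefficients is assumed.
\item[(iii)] \emph{Optimality.} Suppose that $r=1$, or more generally that the span of $I$ and the closed-loop noise matrices has a separating vector. Then $\gamma(\theta_*)$ is the least factor among all smooth stationary freezings that are monotone on Hermitian matrices (Corollary~\ref{cor:all}). Some such hypothesis is necessary (Example~\ref{ex:pauli}).
\item[(iv)] \emph{Self-tuning.} If the optimal closed loop is irreducible, then $\theta_*$ is the unique solution of a centring equation (Theorem~\ref{thm:centre}). Algorithm~\ref{alg:tune} finds it while solving the SCARE, and converges with rate at most $\gamma(\theta_*)$ (Theorem~\ref{thm:tune}).
\end{description}

The closest earlier work is by Chen and Li \cite{CL}, who move a Lyapunov operator from the noise part to the drift part of a generalized Lyapunov equation. They regard minimizing the spectral radius as impractical and minimize a Frobenius norm instead. They report that the resulting trace formula can increase the spectral radius. Our Theorems~\ref{thm:main} and~\ref{thm:rigid} hold for every \emph{stable} generalized Lyapunov operator. For such operators they reduce the minimization of the spectral radius to a convex problem in $r$ variables, within the class of splittings with a completely positive remainder. This class contains the splittings proposed in \cite{CL}. Unstable operators, which \cite{CL} also considers, are outside our scope.

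The identity \eqref{eq:gauge} itself is the familiar gauge freedom of quantum Markov generators \cite{GKS,Par}. Lucas and Hornberger \cite{LH} use state-dependent shifts to speed up the time-dependent jump expansion, and the idea of centring the noise operators appears there. Beugnot et al.\ \cite[Remark 1]{BGRT} observe that the shift affects their Lyapunov preconditioner, but work with the zero shift. Our main tool is Kingman's log-convexity principle \cite{Kin,Kat}. A relative of (ii) is Friedland's theorem \cite{Fri} that $\rho(M^{-1}\Delta)$ is convex in the nonnegative diagonal matrix $\Delta$ when $M$ is a nonsingular M-matrix. To our knowledge (ii)--(iv) are new, also for linear equations.

Section~\ref{sec:method} defines the shifted method, and Section~\ref{sec:conv} analyses its convergence factor. Section~\ref{sec:all} treats general monotone freezings, and Section~\ref{sec:tune} the self-tuning method. Section~\ref{sec:ex} contains exactly solvable examples.

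\section{Shifted FP-CARE Method}\label{sec:method}
We write $\rho(\cdot)$ for the spectral radius, $\alpha(\cdot)$ for the spectral abscissa, and $\dagger$ for the adjoint of an operator with respect to $\tr(YZ)$. For $H\in\CC^{n\times n}$ put
\[
\Lambda_H(Z)=H^*Z+ZH.
\]
A linear operator $\Psi$ on $\cH^n$ is \emph{positive} if it maps PSD matrices to PSD matrices. It then satisfies $\|\Psi\|=\|\Psi(I)\|$ for the spectral norm. If $H$ is stable, then $-\Lambda_H^{-1}$ is positive. We use the following standard facts.

\begin{lemma}[\cite{Sch}; {\cite[Chapter 3]{Damm}}]\label{lem:sch}
Let $\Psi$ be positive and $\cA=\Lambda_H+\Psi$.
\begin{description}
\item[(i)] $e^{t\cA}$ is positive for $t\ge0$. The numbers $\alpha(\cA)$ and $\rho(\Psi)$ are eigenvalues of $\cA$ and $\Psi$, respectively, with PSD eigenvectors.
\item[(ii)] $\cA$ is stable if and only if $H$ is stable and $\rho(\Lambda_H^{-1}\Psi)<1$.
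\end{description}
\end{lemma}

For $P\in\cH^{n+m}$ with $P_{22}>0$, we call $F_P=-P_{22}^{-1}P_{21}$ the \emph{gain} of $P$. Thus $F_*$ is the gain of $\cP(X_*)$. For every $F$,
\begin{equation}\label{eq:square}
\langle P\rangle_F\equiv\begin{bmatrix}I\\F\end{bmatrix}^*P\begin{bmatrix}I\\F\end{bmatrix}
=\cS(P)+(F-F_P)^*P_{22}(F-F_P).
\end{equation}
Also $P\ge0$ if and only if $\cS(P)\ge0$. By \eqref{eq:gauge}, for real $F$,
\begin{equation}\label{eq:split}
\cM_F=\cL_{F,\theta}+\Psi_{F,\theta},\qquad
\cL_{F,\theta}=\Lambda_{A_\theta+B_\theta F},\quad
\Psi_{F,\theta}(Z)=\langle\Pi_\theta(Z)\rangle_F ,
\end{equation}
and $\Psi_{F,\theta}$ is positive.

Freezing $\Pi_\theta$ at a matrix $\widetilde X\ge0$ gives
\[
\cP_\theta(X;\widetilde X)=W+\Pi_\theta(\widetilde X)+E^{\top}XD_\theta+D_\theta^{\top}XE
=\cP(X)-\Pi_\theta(X-\widetilde X).
\]
Put $\widehat W=W+\Pi_\theta(\widetilde X)$ and $\widehat A=A_\theta+B_\theta F_{\widehat W}$. The equation $\cS(\cP_\theta(X;\widetilde X))=0$ is the CARE
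\begin{equation}\label{eq:care}
\widehat A^{\top}X+X\widehat A-XB_\theta\widehat W_{22}^{-1}B_\theta^{\top}X+\cS(\widehat W)=0.
\end{equation}
A solution $X$ is stabilizing if $A_\theta+B_\theta F$ is stable for the gain $F$ of $\cP_\theta(X;\widetilde X)$.

\begin{proposition}\label{prop:well}
For every $\theta\in\RR^r$ and every real $\widetilde X\ge0$, the CARE \eqref{eq:care} has a unique stabilizing solution, and this solution is PSD.
\end{proposition}
\begin{proof}
By (c1), \eqref{eq:split} and Lemma~\ref{lem:sch}, the pair $(A_\theta,B_\theta)$ is stabilizable. Hence so is $(\widehat A,B_\theta)$. Since $\cS(\widehat W)\ge0$, the classical existence theorem \cite{LR} applies once we show that $(\cS(\widehat W),\widehat A)$ is detectable.

Let $\widehat Ax=\lambda x$ and $\cS(\widehat W)x=0$ with $\re\lambda\ge0$. The vector $z=(x,F_{\widehat W}x)$ satisfies $0=z^*\widehat Wz\ge z^*Wz\ge0$. Therefore $Cx=0$ and $F_{\widehat W}x=\widetilde Fx$, so that
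\[
(A_\theta+B_\theta\widetilde F+KC)x=\lambda x.
\]
This matrix is stable by (c2), \eqref{eq:split} and Lemma~\ref{lem:sch}. Thus $x=0$.
\end{proof}

Algorithm~\ref{alg:shift} is therefore well defined. With $\theta_k\equiv0$ it is the method of \cite{HKLL1}. Forming the shifted coefficients adds $O(rn(n+m))$ operations to a step.

\begin{algorithm}[ht]
\caption{Shifted FP-CARE method for SCARE \eqref{eq:scare}}\label{alg:shift}
\begin{algorithmic}[1]
\REQUIRE The coefficients of \eqref{eq:scare} and shifts $\theta_0,\theta_1,\ldots\in\RR^r$.
\STATE Set $X_0=0$.
\FOR{$k=0,1,\ldots$}
\STATE Compute the stabilizing solution $X_{k+1}$ of \eqref{eq:care} for $\theta=\theta_k$, $\widetilde X=X_k$.
\STATE Let $F_k$ be the gain of $P_k=\cP_{\theta_k}(X_{k+1};X_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis for the Shifted Method}\label{sec:conv}
We abbreviate
\[
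\cL_\theta=\cL_{F_*,\theta},\quad\Psi_\theta=\Psi_{F_*,\theta},\quad
\cT_\theta=-\cL_\theta^{-1}\Psi_\theta,\quad\gamma(\theta)=\rho(\cT_\theta).
\]
By Lemma~\ref{lem:sch}, $\cT_\theta$ is positive and $\gamma(\theta)<1$. The corresponding operators formed with $(F_k,\theta_k)$ are denoted by $\cL^{(k)}$, $\Psi^{(k)}$ and $\cT^{(k)}$. The first theorem adapts the monotonicity argument of \cite{HKLL1} to variable shifts.

\begin{theorem}\label{thm:mono}
Let $\{X_k\}$ be generated by Algorithm~\ref{alg:shift}.
\begin{description}
\item[(i)] $X_k\le X_{k+1}\le X_*$ and $\cR(X_k)\ge0$ for all $k$.
\item[(ii)] If $\{\theta_k\}$ has a bounded subsequence, then $X_k\to X_*$, and $F_k\to F_*$ along every such subsequence.
\item[(iii)] If $\theta_k\to\theta$, then $\limsup_k\|X_*-X_k\|^{1/k}\le\gamma(\theta)$. If $\theta_k\equiv\theta$ and $X_*>0$, the limit exists and equals $\gamma(\theta)$.
\end{description}
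\end{theorem}
\begin{proof}
(i). We have $P_k\ge0$ and $\langle P_k\rangle_{F_k}=0$. For all real $X=X^{\top}$ and $F$,
\begin{equation}\label{eq:diff}
\langle\cP(X)-P_k\rangle_F=\cL_{F,\theta_k}(X-X_{k+1})+\Psi_{F,\theta_k}(X-X_k).
\end{equation}
Suppose $\cP(X_k)\ge0$, which holds for $k=0$. Taking $X=X_k$ and $F=F_k$ gives $\cL^{(k)}(X_k-X_{k+1})\ge0$, so $X_{k+1}\ge X_k$. Then
\begin{equation}\label{eq:next}
\cP(X_{k+1})=P_k+\Pi_{\theta_k}(X_{k+1}-X_k)\ge0,
\end{equation}
which closes the induction. Next put $\Delta_k=X_*-X_k$. Taking $X=X_*$ in \eqref{eq:diff}, the left side is $\le0$ for $F=F_*$ and $\ge0$ for $F=F_k$. Hence
\begin{equation}\label{eq:sandwich}
\cT_{\theta_k}(\Delta_k)\le\Delta_{k+1}\le\cT^{(k)}(\Delta_k).
\end{equation}
The first inequality shows that $\Delta_k\ge0$ for all $k$.

(ii). Let $\widehat X=\lim X_k$. Along a subsequence with bounded shifts, \eqref{eq:next} gives $P_k\to\cP(\widehat X)$. Thus $\cR(\widehat X)=0$, so $\widehat X=X_*$, and the gains converge to $F_*$.

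(iii). By \eqref{eq:sandwich}, $0\le\Delta_k\le\cT^{(k-1)}\cdots\cT^{(0)}(X_*)$, and $\cT^{(k)}\to\cT_\theta$. The upper bound follows on choosing an operator norm with $\|\cT_\theta\|<\gamma(\theta)+\varepsilon$. For a constant shift, \eqref{eq:sandwich} also gives $\Delta_k\ge\lambda_{\min}(X_*)\cT_\theta^k(I)$, and $\|\cT_\theta^k(I)\|\ge\gamma(\theta)^k$.
\end{proof}

We now study the dependence of $\gamma$ on $\theta$. With the closed-loop matrices $N_0=A+BF_*$ and $N_i=A_0^i+B_0^iF_*$, we have
\[
\Psi_\theta(Z)=\sum_{i=1}^r(N_i-\theta_iI)^*Z(N_i-\theta_iI),\qquad
\cM=\Lambda_{N_0}+\Psi_0,\qquad\cL_\theta=\cM-\Psi_\theta .
\]
The analysis of these operators uses only the stability of $\cM$. We therefore allow complex matrices $N_i$ and complex shifts $\theta\in\CC^r$. For $\omega,b\in\CC^r$,
\begin{equation}\label{eq:expand}
\Psi_{\omega+b}=\Psi_\omega-\Lambda_G+|b|^2\Id,\qquad G=\sum_{i=1}^r\bar b_i(N_i-\omega_iI).
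\end{equation}
In particular $\cL_\theta=\Lambda_{H_\theta}$ with $H_\theta=N_0+\sum_i\bar\theta_iN_i-\frac12|\theta|^2I$. Define
\[
\kappa(\theta)=\frac{\gamma(\theta)}{1-\gamma(\theta)},\qquad
g(s,\theta)=\alpha\bigl(\cM+s^{-1}\Psi_\theta\bigr)\quad(s>0).
\]
For $\gamma>0$ one has $\kappa<-1/\log\gamma<\kappa+1$. So $\kappa$ is, to within one, the asymptotic number of CAREs needed to divide the error by $e$.

Since $-\cM^{-1}\Psi_\theta=\sum_{j\ge1}\cT_\theta^j$, and $\gamma(\theta)$ is an eigenvalue of $\cT_\theta$,
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\rho(\cM^{-1}\Psi_\theta).
\end{equation}
Lemma~\ref{lem:sch}, applied to $\cL_\theta+(1+s^{-1})\Psi_\theta$, gives
\begin{equation}\label{eq:level}
\kappa(\theta)<s\iff g(s,\theta)<0.
\end{equation}
The next lemma is a form of Kingman's principle \cite{Kin,Kat}.

\begin{lemma}\label{lem:king}
Let $\cA$ be as in Lemma~\ref{lem:sch}, and let $\Phi$ be a positive operator. Then $h(\tau)=\alpha(\cA+e^\tau\Phi)$ is convex and nondecreasing on $\RR$.
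\end{lemma}
\begin{proof}
Fix $t>0$ and expand $e^{t(\cA+e^\tau\Phi)}$ in its Dyson series about $e^{t\cA}$. Every term is a positive operator, so
\[
\varphi_t(\tau)\equiv\tr\bigl(e^{t(\cA+e^\tau\Phi)}(I)\bigr)=\sum_{j\ge0}a_j(t)e^{j\tau},\qquad a_j(t)\ge0,\quad a_0(t)>0.
\]
Hence $\log\varphi_t$ is nondecreasing, and it is convex by H\"older's inequality. By positivity, $\varphi_t(\tau)$ lies between $\|e^{t(\cA+e^\tau\Phi)}\|$ and $n$ times this norm. Therefore $h=\lim_{t\to\infty}t^{-1}\log\varphi_t$.
\end{proof}

The lemma cannot be applied to the variable $\theta$ directly, because the cross term $\Lambda_G$ in \eqref{eq:expand} has no sign. We therefore vary $\theta$ and $s$ together. Along a line $\theta=\omega+sb$, the cross term in $s^{-1}\Psi_\theta$ is constant.

\begin{lemma}\label{lem:g}
The function $g$ has the following properties.
\begin{description}
\item[(i)] It is jointly convex on $(0,\infty)\times\CC^r$.
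\item[(ii)] For each $s>0$, the function $\theta\mapsto g(s,\theta)-|\theta|^2/(2s)$ is convex.
\item[(iii)] Let $\sigma>0$ and $s_0\ge0$. If $g(s,\theta)\le-\sigma/s$ for all $s>s_0$, then $\kappa(\theta)<s_0$.
\end{description}
\end{lemma}
\begin{proof}
(i). Fix $\omega,b\in\CC^r$, and let $G$ be as in \eqref{eq:expand}. Then
\[
\cM+s^{-1}\Psi_{\omega+sb}=(\Lambda_{N_0-G}+\Psi_0)+s^{-1}\Psi_\omega+s|b|^2\Id .
\]
By Lemma~\ref{lem:king}, there is a convex nondecreasing $h$ with
\begin{equation}\label{eq:line}
g(s,\omega+sb)=h(-\log s)+s|b|^2 .
\end{equation}
The right side is convex in $s$. Any two points $(s,\theta)$ and $(s',\theta')$ with $s\ne s'$ lie on such a line. The case $s=s'$ follows from the continuity of $g$.

(ii). Fix $s$, $\theta$ and $d\in\CC^r$. For $\varepsilon>0$ take $b=d/(s\varepsilon)$ and $\omega=\theta-sb$, and put
\[
s_\pm=se^{\pm\varepsilon},\qquad\theta_\pm=\omega+s_\pm b=\theta+\varepsilon^{-1}(e^{\pm\varepsilon}-1)d.
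\]
The convexity of $h$ in \eqref{eq:line} gives
\[
g(s,\theta)\le\tfrac12g(s_+,\theta_+)+\tfrac12g(s_-,\theta_-)-\frac{\cosh\varepsilon-1}{s\varepsilon^2}|d|^2 .
\]
Letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:mid}
g(s,\theta)\le\tfrac12g(s,\theta+d)+\tfrac12g(s,\theta-d)-\frac{|d|^2}{2s}.
\end{equation}
So the continuous function in (ii) is midpoint convex, and hence convex.

(iii). The monotonicity in Lemma~\ref{lem:king} gives $g(s,\theta)\ge\alpha(\cM)$, which forces $s_0>0$. Then $g(s_0,\theta)<0$ by continuity, and \eqref{eq:level} applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cM$ be stable.
\begin{description}
\item[(i)] The function $1/(1-\gamma(\theta))=1+\kappa(\theta)$ is convex on $\CC^r$.
\item[(ii)] $\gamma$ has exactly one local minimizer $\theta_*$, and it is the global minimizer.
\item[(iii)] If $N_0,\ldots,N_r$ are real, as they are for \eqref{eq:scare}, then $\theta_*\in\RR^r$.
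\end{description}
\end{theorem}
\begin{proof}
(i). By \eqref{eq:level}, the strict epigraph of $\kappa$ is the set $\{g<0\}$. It is convex by Lemma~\ref{lem:g}(i).

(ii). As $|\theta|\to\infty$ we have $\Psi_\theta/|\theta|^2\to\Id$. By \eqref{eq:kappa}, $\kappa(\theta)/|\theta|^2\to\rho(\cM^{-1})>0$, so the minimum $\kappa_*$ is attained. By (i), every local minimizer is global. Suppose that $\theta+d$ and $\theta-d$ are minimizers with $d\ne0$. Then \eqref{eq:level} and \eqref{eq:mid} give $g(s,\theta)\le-|d|^2/(2s)$ for all $s>\kappa_*$. Lemma~\ref{lem:g}(iii) yields $\kappa(\theta)<\kappa_*$, a contradiction.

(iii). Entrywise conjugation shows that $\gamma(\bar\theta)=\gamma(\theta)$. Now use uniqueness.
\end{proof}

We write $\gamma_*=\gamma(\theta_*)$. The closed loop is called \emph{irreducible} if $n\ge2$ and $N_0,\ldots,N_r$ have no common invariant subspace other than $\{0\}$ and $\CC^n$. For $n\ge2$ and $r\ge1$, a generic tuple of matrices has this property. For $n=1$, clearly $\theta_*=(N_1,\ldots,N_r)$ and $\gamma_*=0$.

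\begin{lemma}\label{lem:perron}
Let the closed loop be irreducible, and let $\theta\in\CC^r$. Then $\cT_\theta(I)>0$ and $\gamma(\theta)>0$. The operator
\[
\cA_\theta=\cL_\theta+\gamma(\theta)^{-1}\Psi_\theta=\cM+\kappa(\theta)^{-1}\Psi_\theta
\]
has spectral abscissa $0$, and $0$ is an algebraically simple eigenvalue. The kernels of $\cA_\theta$ and $\cA_\theta^\dagger$ are spanned by matrices $Z_\theta>0$ and $Y_\theta>0$, respectively.
\end{lemma}
\begin{proof}
The kernel of $\cT_\theta(I)=\int_0^\infty e^{tH_\theta^*}\Psi_\theta(I)e^{tH_\theta}dt$ is invariant under $H_\theta$ and is annihilated by each $N_i-\theta_iI$, $i\ge1$. If it were nonzero, it would contain a common eigenvector of $N_0,\ldots,N_r$. Thus $\cT_\theta(I)>0$, and so $\gamma(\theta)>0$. By \eqref{eq:level} and continuity, $\alpha(\cA_\theta)=0$. Lemma~\ref{lem:sch} provides nonzero PSD null vectors $Z_\theta$ of $\cA_\theta$ and $Y_\theta$ of $\cA_\theta^\dagger$.

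Let $Z\ge0$ be any null vector of $\cA_\theta$, and let $Zx=0$. From $x^*\cA_\theta(Z)x=0$ we get $ZN_ix=0$ for $i\ge1$. Then $\cA_\theta(Z)x=0$ gives $ZH_\theta x=0$. Hence $\ker Z$ is a common invariant subspace, and either $Z=0$ or $Z>0$. In particular $Z_\theta>0$. The same argument for the matrices $N_i^*$ gives $Y_\theta>0$.

For any Hermitian null vector $Z$, some $Z-\lambda Z_\theta$ is PSD and singular, and hence zero. So the kernel is one-dimensional. The eigenvalue is algebraically simple because $\tr(Y_\theta Z_\theta)>0$.
\end{proof}

In the irreducible case we define a weighted mean $\mu(\theta)\in\CC^r$ of the noise matrices by
\begin{equation}\label{eq:mean}
\mu_i(\theta)=\frac{\tr(Y_\theta Z_\theta N_i)}{\tr(Y_\theta Z_\theta)},\qquad i=1,\ldots,r.
\end{equation}

\begin{theorem}\label{thm:centre}
Let the closed loop be irreducible. Then $\theta_*$ is the unique solution of $\mu(\theta)=\theta$. For every $\theta$,
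\begin{equation}\label{eq:angle}
\re\bigl[(\theta_*-\theta)^*(\mu(\theta)-\theta)\bigr]\ge\tfrac14|\theta_*-\theta|^2 .
\end{equation}
In particular, $|\theta_*-\theta|\le4|\mu(\theta)-\theta|$.
\end{theorem}
\begin{proof}
Fix $\theta$ and put $s=\kappa(\theta)$, so that $g(s,\theta)=0$. The function $g(s,\cdot)$ is continuous, and its values are eigenvalues by Lemma~\ref{lem:sch}. Near $\theta$ it is therefore the smooth branch through the simple eigenvalue $0$. By \eqref{eq:expand}, its derivative in the direction $d$ is
\begin{equation}\label{eq:grad}
-\frac{2\re\sum_i\bar d_i\tr\bigl(Y_\theta Z_\theta(N_i-\theta_iI)\bigr)}{s\tr(Y_\theta Z_\theta)}
=-\frac2s\re\bigl[d^*(\mu(\theta)-\theta)\bigr].
\end{equation}
Since $\kappa(\theta_*)\le s$, \eqref{eq:level} and continuity give $g(s,\theta_*)\le0$. With $d=\theta_*-\theta$, Lemma~\ref{lem:g}(ii) now yields
\[
0\ge g(s,\theta_*)\ge-\frac2s\re\bigl[d^*(\mu(\theta)-\theta)\bigr]+\frac{|d|^2}{2s}.
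\]
This is \eqref{eq:angle}, and it shows that no $\theta\ne\theta_*$ is a fixed point of $\mu$. If $\mu(\theta_*)\ne\theta_*$, then by \eqref{eq:grad} the function $g(\kappa_*,\cdot)$ takes negative values. This contradicts \eqref{eq:level}.
\end{proof}

\begin{remark}
Applied to the shifted coefficients, the modified Newton step of \cite{Guo,HKLL1} is $X\mapsto X-\cL_{F,\theta}^{-1}(\cR(X))$, where $F$ is the gain of $\cP(X)$. By \eqref{eq:square}, $\cR'(X_*)=\cM$. The derivative of the step at $X_*$ is therefore $\cT_\theta$, and $\theta_*$ also minimizes the local convergence factor of that method.
\end{remark}

\section{General Monotone Freezings}\label{sec:all}
The analysis in \cite{HKLL1} rests on a representation
\begin{equation}\label{eq:omega}
\cR(X)=\begin{bmatrix}X&-I\end{bmatrix}\Omega(X)\begin{bmatrix}X\\-I\end{bmatrix},
\qquad\Omega(X)\ge\Omega(\widetilde X)\ \text{ for }X\ge\widetilde X .
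\end{equation}
We call any $C^1$ map $\Omega$ from a neighbourhood of $X_*$ in $\cH^n$ to $\cH^{2n}$ with these two properties a \emph{monotone freezing}. Its iteration is
\begin{equation}\label{eq:omegait}
\begin{bmatrix}X_{k+1}&-I\end{bmatrix}\Omega(X_k)\begin{bmatrix}X_{k+1}\\-I\end{bmatrix}=0.
\end{equation}
Each real shift gives a monotone freezing. Indeed, define $\Omega(\widetilde X)$ by letting its quadratic form at the vector $(p,-x)$ be
\[
\min_u\bigl\{z^*(W+\Pi_\theta(\widetilde X))z+2\re(p^*D_\theta z)\bigr\},\qquad z=(x,u).
\]

For a general monotone freezing, differentiating \eqref{eq:omega} at $X_*$ gives $\cM=\Lambda_H+\Psi$, where
\[
H=\Omega_{11}(X_*)X_*-\Omega_{12}(X_*),\qquad
\Psi(Z)=\begin{bmatrix}X_*&-I\end{bmatrix}\Omega'(X_*)(Z)\begin{bmatrix}X_*\\-I\end{bmatrix}.
\]
The operator $\Psi$ is positive, so $H$ is stable by Lemma~\ref{lem:sch}. By the implicit function theorem, \eqref{eq:omegait} defines an iteration near $X_*$ with convergence factor $\rho(\Lambda_H^{-1}\Psi)$. We now classify such splittings of $\cM$.

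Let $\cV$ be the complex span of $I,N_1,\ldots,N_r$. A vector $x\in\CC^n$ is \emph{separating} for $\cV$ if the map $M\mapsto Mx$ is injective on $\cV$. For $r=1$ such a vector always exists: if $N_1$ is not scalar, take any nonzero vector that is not an eigenvector. One also exists whenever $x,N_1x,\ldots,N_rx$ are linearly independent for some $x$, which is the generic situation for $r<n$.

\begin{theorem}\label{thm:rigid}
Let $\cM=\Lambda_H+\Psi$ be stable, with $\Psi$ positive on $\cH^n$. Assume that
\begin{description}
\item[(a)] $\cV$ has a separating vector, or
\item[(b)] $\Psi$ is completely positive, that is, $\Id\otimes\Psi$ is positive on $\cH^{n^2}$.
\end{description}
Then $\Psi=\Psi_\theta+\sigma\Id$ for some $\theta\in\CC^r$ and $\sigma\ge0$. Moreover, $\rho(\Lambda_H^{-1}\Psi)\ge\gamma_*$, with equality only if $\Psi=\Psi_{\theta_*}$.
\end{theorem}
Under (b), the form of $\Psi$ is essentially the known uniqueness of the Lindblad representation \cite{GKS,Par}. Under (a), it follows from positivity alone.
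\begin{proof}
Put $G=H-N_0$, so that $\Psi=\Psi_0-\Lambda_G$. Assume (a). The inequality $x^*\Psi(yy^*)x\ge0$ reads
\begin{equation}\label{eq:pos}
2\re\bigl(\overline{y^*x}\;y^*Gx\bigr)\le\sum_{i=1}^r|y^*N_ix|^2\qquad(x,y\in\CC^n).
\end{equation}
Let $x\ne0$ and $y\perp\cV x$. Replacing $y$ by $y+\varepsilon x$ with small $\varepsilon\in\CC$ gives $\re(\varepsilon\,y^*Gx)\le O(|\varepsilon|^2)$, so $y^*Gx=0$. Hence $Gx\in\cV x$ for every $x$.

We next show that $G\in\cV$. Take a basis $M_1,\ldots,M_q$ of $\cV$. By (a), some $q\times q$ minor $p(x)$ of $[M_1x,\ldots,M_qx]$ is a nonzero polynomial. If $p(x)\ne0$, then $Gx=G_xx$ for a unique $G_x\in\cV$, and $G_x$ is rational in $x$ by Cramer's rule. For such $x$, every linear functional $\ell$ on $\cV$ has the form $\ell(M)=y^*Mx$. Thus \eqref{eq:pos} gives
\begin{equation}\label{eq:ell}
2\re\ell(G_x)\le\sum_{i=1}^r|\ell(N_i)|^2\qquad\text{whenever }\ell(I)=1.
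\end{equation}
The right side does not depend on $x$. Restrict $x\mapsto\ell(G_x)$ to the complex line through two points of $\{p\ne0\}$. The result is a rational function of one variable whose real part is bounded above, so it is constant. The functionals with $\ell(I)=1$ span the dual of $\cV$. Therefore $G_x$ is independent of $x$, and it equals $G$ because $\{p\ne0\}$ is dense.

Now minimize $\sum_i|\ell(N_i)|^2-2\re\ell(G)$ over the functionals with $\ell(I)=1$. This quadratic is coercive, since such an $\ell$ is determined by the values $\ell(N_i)$. Let $\ell_0$ be the minimizer and put $\theta_i=\ell_0(N_i)$. The minimum $\sigma$ is nonnegative by \eqref{eq:ell}. Stationarity says that $\sum_i\bar\theta_iN_i-G$ is annihilated by every functional that annihilates $I$. Hence
\[
G=\sum_i\bar\theta_iN_i-\tau I\qquad\text{for some }\tau\in\CC.
\]
Applying $\ell_0$ gives $\sigma=2\re\tau-|\theta|^2$. By \eqref{eq:expand}, $\Psi=\Psi_\theta+\sigma\Id$.

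Under (b), apply the same argument to $\Id\otimes\Psi$, that is, to the matrices $I\otimes N_i$ and $I\otimes G$. The vector $\operatorname{vec}(I)$ is separating for $I\otimes\cV$.

Finally, let $\gamma_\Psi=\rho(\Lambda_H^{-1}\Psi)$ and $s_0=\gamma_\Psi/(1-\gamma_\Psi)$. For all $s>s_0$, Lemma~\ref{lem:sch} gives
\[
g(s,\theta)+\sigma/s=\alpha(\cM+s^{-1}\Psi)<0.
\]
If $\sigma>0$, Lemma~\ref{lem:g}(iii) shows that $\gamma_\Psi>\gamma(\theta)\ge\gamma_*$. If $\sigma=0$, then $\gamma_\Psi=\gamma(\theta)$, and Theorem~\ref{thm:main} applies.
\end{proof}

Since $\theta_*$ is real for the SCARE, we obtain the following.

\begin{corollary}\label{cor:all}
Suppose that $\cV$ has a separating vector, as is always the case for $r=1$. Then the least convergence factor among all monotone freezings of \eqref{eq:scare} is $\gamma_*$. It is attained by Algorithm~\ref{alg:shift} with $\theta_k\equiv\theta_*$.
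\end{corollary}

\begin{remark}\label{rem:CL}
In our notation, the splitting of Chen and Li \cite[Theorem 2.1]{CL} with regularization parameter $\nu\ge0$ is the case
\[
\theta_i=\frac{2\tr N_i}{2n+\nu},\qquad\sigma=\frac{\nu|\theta|^2}{4n+\nu}.
\]
For stable $\cM$ its factor is therefore at least $\gamma_*$. For $\nu=0$ it amounts to replacing the weight $Y_\theta Z_\theta$ in \eqref{eq:mean} by $I$.
\end{remark}

\section{Self-Tuning Method and Its Convergence Analysis}\label{sec:tune}
The shift $\theta_*$ depends on the unknown gain $F_*$. By Theorem~\ref{thm:mono}, however, the shift may be changed at every step without losing monotonicity. By \eqref{eq:angle}, a short step towards $\mu(\theta)$ brings $\theta$ closer to $\theta_*$.

Algorithm~\ref{alg:tune} estimates $\mu(\theta)$ with one step of a power method for each of $Z_\theta$ and $Y_\theta$. This costs $O(r)$ matrix products and two Lyapunov equations, which can share one Schur decomposition. The reset is the expanding truncation device of stochastic approximation \cite{Chen}. It removes the need for an a priori bound on $\theta_*$.

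\begin{algorithm}[ht]
\caption{Self-tuning FP-CARE method for SCARE \eqref{eq:scare}}\label{alg:tune}
\begin{algorithmic}[1]
\REQUIRE The coefficients of \eqref{eq:scare}; steps $\eta_k>0$ with $\eta_k\to0$, $\sum_k\eta_k=\infty$.
\STATE Set $X_0=0$, $\theta_0=0$, $U_0=V_0=I/n$ and $\beta=1$.
\FOR{$k=0,1,\ldots$}
\STATE Compute $X_{k+1}$ and $F_k$ as in Algorithm~\ref{alg:shift}.
\STATE Solve $\cL^{(k)}(Z)=-V_k$ and $\cL^{(k)\dagger}(Y)=-U_k$.
\STATE Set $V_{k+1}=V_k+\Psi^{(k)}(Z)$ and $U_{k+1}=U_k+\Psi^{(k)\dagger}(Y)$, and scale both to trace one.
\STATE Set $d_k=\bigl(\tr(YZ(A_0^i+B_0^iF_k))/\tr(YZ)\bigr)_{i=1}^r-\theta_k$.
\STATE Set $\theta_k^+=\theta_k+\eta_kd_k/(1+|d_k|)$.
\STATE If $|\theta_k^+|\le\beta$, set $\theta_{k+1}=\theta_k^+$. Otherwise \emph{reset}: set $\theta_{k+1}=0$ and double $\beta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrices $U_k$, $V_k$, $Y$ and $Z$ are positive definite, so the algorithm is well defined. The shifts are bounded if there are finitely many resets, and they vanish infinitely often otherwise. Theorem~\ref{thm:mono}(ii) applies in both cases.

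\begin{lemma}\label{lem:track}
Let the closed loop be irreducible. Let $k\to\infty$ along a subsequence on which $\theta_{k-j}\to\theta$ for every fixed $j\ge0$. Then $d_k\to\mu(\theta)-\theta$ along this subsequence.
\end{lemma}
\begin{proof}
Put $\cB_k=\Id-\Psi^{(k)}(\cL^{(k)})^{-1}$, so that $V_{k+1}$ is a positive multiple of $\cB_k(V_k)$. By Theorem~\ref{thm:mono}(ii), for each fixed $j$,
\[
\cB_{k-j}\to\cB\equiv\Id-\Psi_\theta\cL_\theta^{-1}.
\]
Write $\gamma=\gamma(\theta)$. The operator $\cB$ is similar to $\Id+\cT_\theta$, so all its eigenvalues other than $1+\gamma$ have modulus less than $1+\gamma$. By Lemma~\ref{lem:perron}, the eigenspace for $1+\gamma$ is spanned by
\[
V_\theta=-\cL_\theta(Z_\theta)=\gamma^{-1}\Psi_\theta(Z_\theta)\ge0,
\]
and $Y_\theta>0$ is a left eigenvector. Since $\tr(Y_\theta V_\theta)>0$, this eigenvalue is simple. Hence
\[
(1+\gamma)^{-j}\cB^j(V)\to\frac{\tr(Y_\theta V)}{\tr(Y_\theta V_\theta)}V_\theta\qquad(j\to\infty),
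\]
uniformly on the set of PSD matrices $V$ of trace one. On this set $\tr(Y_\theta V)\ge\lambda_{\min}(Y_\theta)>0$ and $\tr\cB^j(V)\ge1$.

Consider any limit point of $V_k$ along the subsequence. For each $j$, compactness shows that it equals $\cB^j(V)/\tr\cB^j(V)$ for some $V$ in that set. Letting $j\to\infty$ identifies it as $V_\theta/\tr V_\theta$. So the matrix $Z$ computed at step $k$ tends to a positive multiple of $Z_\theta$. The same argument for the adjoint operators shows that $Y$ tends to a positive multiple of $Y_\theta$. The claim follows from \eqref{eq:mean} and $F_k\to F_*$.
\end{proof}

\begin{theorem}\label{thm:tune}
The iterates $X_k$ of Algorithm~\ref{alg:tune} increase to $X_*$. If the closed loop is irreducible, then $\theta_k\to\theta_*$ and
\[
\limsup_{k\to\infty}\|X_*-X_k\|^{1/k}\le\gamma_* .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:mono}, it suffices to prove that $\theta_k\to\theta_*$.

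Let $\cK\subset\RR^r$ be compact with $\theta_*\notin\cK$. Assume either that $0\notin\cK$ or that there are finitely many resets. We claim that for some $a>0$ and all large $k$,
\begin{equation}\label{eq:descent}
\theta_k\in\cK\ \Longrightarrow\ |\theta_k^+-\theta_*|^2\le|\theta_k-\theta_*|^2-a\eta_k .
\end{equation}
If not, there is a subsequence on which $\theta_k\to\theta\in\cK$ and the quotient
\[
\eta_k^{-1}\bigl(|\theta_k^+-\theta_*|^2-|\theta_k-\theta_*|^2\bigr)
\]
has a nonnegative lower limit. Under either assumption, $\theta_k$ is not the result of a reset when $k$ is large, so $|\theta_k-\theta_{k-1}|\le\eta_{k-1}$. By induction, $\theta_{k-j}\to\theta$ for every $j$. Lemma~\ref{lem:track} gives $d_k\to d=\mu(\theta)-\theta$. The quotient therefore tends to $-2d^{\top}(\theta_*-\theta)/(1+|d|)$, which is negative by \eqref{eq:angle}. This proves the claim.

Apply \eqref{eq:descent} to $\cK=\{|\theta_*|+1\le|\theta-\theta_*|\le|\theta_*|+2\}$, which does not contain $0$. For large $k$, if $\theta_k$ lies in the ball $|\theta-\theta_*|\le|\theta_*|+2$, then so do $\theta_k^+$ and $\theta_{k+1}$. This ball contains $0$. If there were infinitely many resets, the points $\theta_k^+$ would eventually stay in the ball while $\beta\to\infty$, which is absurd. So there are finitely many resets, and the shifts are bounded by the final value of $\beta$.

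Now let $\varepsilon>0$, and apply \eqref{eq:descent} to $\cK=\{|\theta|\le\beta,\ |\theta-\theta_*|\ge\varepsilon\}$. Since $\sum_k\eta_k=\infty$, we have $|\theta_k-\theta_*|<\varepsilon$ infinitely often. Since $\eta_k\to0$, after a sufficiently late such visit the shifts remain within $2\varepsilon$ of $\theta_*$.
\end{proof}

\section{Examples}\label{sec:ex}
The following examples are solved analytically. We report no floating-point experiments.

\begin{example}[Unbounded gain]\label{ex:gain}
Let $n=m=2$, $r=1$, $0<\varepsilon<1$ and
\begin{gather*}
A=-\tfrac12I,\quad B=R=I,\quad L=B_0^1=0,\\
A_0^1=\diag(1,-1),\quad Q=\tfrac14\diag(\varepsilon^4,\varepsilon^{-4}).
\end{gather*}
Then $X_*=\frac12\diag(\varepsilon^2,\varepsilon^{-2})$, and $\cM$ acts on diagonal matrices as multiplication by $-2X_*$. The spectral radius of a positive operator is determined by the orbit of $I$. So for real $\theta$, \eqref{eq:kappa} gives
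\[
\kappa(\theta)=\max\bigl\{\varepsilon^{-2}(1-\theta)^2,\ \varepsilon^2(1+\theta)^2\bigr\}.
\]
Consequently
\[
\gamma(0)=\frac1{1+\varepsilon^2},\qquad
\theta_*=\frac{1-\varepsilon^2}{1+\varepsilon^2},\qquad
\gamma_*=\frac{4\varepsilon^2}{1+6\varepsilon^2+\varepsilon^4}.
\]
For $\varepsilon=0.1$, one decimal digit costs asymptotically about $231$ CAREs without a shift, and about $0.7$ with the optimal shift. The noise matrix has trace zero, so the correction in Remark~\ref{rem:CL} vanishes.

The gain does not depend on the diagonal structure. Adding small symmetric off-diagonal entries to $Q$ makes $X_*$ nondiagonal, and hence makes the closed loop irreducible. By continuity, the factors at the two shifts above change arbitrarily little.
\end{example}

\begin{example}[Small stability margin]
Let $\cM=\cA-\varepsilon\Id$, where $\cA$ is a fixed irreducible generalized Lyapunov operator with noise matrices $N_1,\ldots,N_r$ and $\alpha(\cA)=0$. As in Lemma~\ref{lem:perron}, the eigenvalue $0$ is simple, with right and left eigenvectors $Z,Y>0$. Normalize them by $\tr(YZ)=1$. As $\varepsilon\downarrow0$, the operator $-\varepsilon\cM^{-1}$ tends to the projector $V\mapsto\tr(YV)Z$. By \eqref{eq:kappa} and \eqref{eq:expand},
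\[
\varepsilon\kappa(\theta)\to\tr(Y\Psi_\theta(Z))=v+|\theta-\widehat\mu|^2,
\]
where $\widehat\mu_i=\tr(YZN_i)$ and $v=\tr(Y\Psi_{\widehat\mu}(Z))>0$. These functions are convex and their limit is strictly convex and coercive, so their minimizers and minima converge. Thus
\[
\theta_*\to\widehat\mu,\qquad\frac{\kappa(0)}{\kappa(\theta_*)}\to1+\frac{|\widehat\mu|^2}{v}.
\]
In this regime the shift removes the mean of the noise and leaves its variance $v$. The gain is small when the noise is already nearly centred.
\end{example}

\begin{example}[The hypothesis of Corollary~\ref{cor:all}]\label{ex:pauli}
Let $n=2$, $m=1$, $r=3$, $A=-2I$, $Q=I$, $R=1$, $B=L=B_0^i=0$ and
\[
A_0^1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
A_0^2=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
A_0^3=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Here $\Psi_0(Z)=2\tr(Z)I-Z$. At $\theta=0$ we may take $Z_\theta=Y_\theta=I$, so $\mu(0)=0$. By Theorem~\ref{thm:centre}, $\gamma_*=\gamma(0)=3/4$. The iteration
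\[
-3X_{k+1}+I+2\bigl(\tr(X_k)I-X_k\bigr)=0
\]
is a monotone freezing of the same equation, and its factor is $2/3$.
\end{example}

\begin{remark}
Our optimality statements concern stationary iterations. Varying shifts can do better: in Example~\ref{ex:gain}, the shift $1$ followed by the shift $-1$ gives $X_2=X_*$. If the closed loop is irreducible and $X_*>0$, however, no sequence of shifts gives superlinear convergence. Indeed, $\cT_\theta(I)>0$ for all $\theta$, and $\cT_\theta\to\Id$ as $|\theta|\to\infty$. Hence $\cT_\theta(I)\ge\delta I$ for some $\delta>0$ independent of $\theta$, and \eqref{eq:sandwich} gives $X_*-X_k\ge\lambda_{\min}(X_*)\delta^kI$.
\end{remark}

\section{Conclusions}
Under (c1) and (c2), choosing the noise shift in the FP-CARE method is a convex problem in $r$ variables with a unique solution. When the closed-loop noise span has a separating vector, and in particular for one noise source, this shift is optimal among all monotone freezings. When the closed loop is irreducible, it can be found during the iteration while monotone convergence from zero is retained. Two problems remain open: the best nonstationary sequence of shifts, and the best monotone freezing when there is no separating vector.

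\end{document}
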